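# Two-Sided Tampering and Approximate Symmetries of Paley Graphs Via Character Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Dodis, Li, Wooley, and Zuckerman proved that the Chor–Goldreich extractor $\log(x+y) \bmod M$ over $\mathbb F_q$ withstands arbitrary tampering with the seed $y$, when the source $x$ has entropy rate above half. If the source can be tampered with as well, there are obvious attacks, such as $(x,y)\mapsto(x+1,y-1)$. We ask whether there are any others.

We answer this for attacks that succeed with probability near 1. Suppose that the inputs are uniform and are tampered with separately, and that $M\le q^{1/3}$. If the tampered output determines the true output with probability $1-\varepsilon$, then outside an $O(\varepsilon+1/q)$ fraction of inputs the attack is an affine map composed with a field automorphism. Over large prime fields, attacks that shift the output by $u(x)+v(y)$ have algebraic structure already at success probability $M^{-c}$, for an absolute constant $c>0$.

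Our main result is an inverse theorem for nearly maximal character sums containing two arbitrary functions. It holds in every finite field, with absolute constants. It also yields a robust form of the Carlitz–McConnel theorem: a permutation of the Paley graph that changes the adjacency of at most $\varepsilon q^2$ pairs differs from an automorphism at $O(\varepsilon q)$ vertices. The proof uses Katz's middle convolution and the classification of 2-transitive groups.

## 1 Introduction

Chor and Goldreich [CG88] showed that the discrete logarithm of a sum extracts randomness from two independent weak sources.

**Notation.** Throughout, $q$ is a power of a prime $p$, and $\chi,\psi$ are nontrivial multiplicative characters of $\mathbb F_q$, extended by $\chi(0)=\psi(0)=0$. A *weight* is a complex function of absolute value at most 1. The random variables $X,Y$ are independent and uniform on $\mathbb F_q$. All constants are absolute, including those implied by $O(\cdot)$ and by the word "large."

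**Definition 1.1.** Let $M\ge2$ divide $q-1$, and fix a generator of $\mathbb F_q^\times$. The *Chor–Goldreich extractor* is $\mathsf{CG}(x,y)=\log(x+y)\bmod M$, where $\log$ is the discrete logarithm and $\log0=0$.

Dodis, Li, Wooley, and Zuckerman [DLWZ11] found that this function is non-malleable. In particular, if $g$ has no fixed points and $M=o(q^{1/4})$, then $\mathsf{CG}(X,g(Y))$ reveals almost nothing about $\mathsf{CG}(X,Y)$. Since $\mathsf{CG}$ is symmetric, the same holds if the adversary tampers with $X$ instead.

An adversary who tampers with both inputs can do better. If
$$f(x)=ax^{p^j}+b,\qquad g(y)=ay^{p^j}-b,\qquad a\ne0, \tag{1}$$
then $\mathsf{CG}(f(x),g(y))=p^j\,\mathsf{CG}(x,y)+\log a$ whenever $x+y\neq0$, so the tampered output gives away the true one. Is this the only way to break the extractor? For attacks that almost always succeed, it is.

**Theorem 1.2.** *Let $M\le q^{1/3}$ and $\varepsilon\ge1/q$. Suppose that $f,g:\mathbb F_q\to\mathbb F_q$ and $\phi:\mathbb Z_M\to\mathbb Z_M$ satisfy*
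$$\Pr\big[\phi(\mathsf{CG}(f(X),g(Y)))=\mathsf{CG}(X,Y)\big]\ge1-\varepsilon .$$
*Then for some $a,b,j$, the equations (1) hold for all but $O(\varepsilon q)$ values of $x$ and of $y$.*

Some bound on $M$ is needed, since for $M=q-1$ every additive bijection gives an attack.

More attacks appear if the adversary may correct the output by a function of $x$ and a function of $y$. For instance, $\mathsf{CG}(1/x,1/y)=\mathsf{CG}(x,y)-\log x-\log y$ for almost all $x,y$. The relevant group is now $\mathrm{P\Gamma L}_2(q)$, which consists of the maps
$$\sigma(x)=\frac{ax^{p^j}+b}{cx^{p^j}+d},\qquad ad-bc\neq0. \tag{2}$$
Our main theorem covers this situation.

**Theorem 1.3.** *There is a constant $\varepsilon_0>0$ such that the following holds for all $q,\chi,\psi$ and all $\varepsilon\le\varepsilon_0$. Suppose that $f,g:\mathbb F_q\to\mathbb F_q$ and weights $\alpha,\beta$ satisfy*
$$\Big|\sum_{x,y\in\mathbb F_q}\alpha(x)\beta(y)\,\chi(x-y)\,\overline\psi(f(x)-g(y))\Big|\ge(1-\varepsilon)q^2 .$$
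*Then there is a map $\sigma$ as in (2), with $\chi=\psi^{p^j}$, such that each of $f$ and $g$ differs from $\sigma$ at no more than $100\varepsilon q$ points.*

This sum runs over the graphs of $f$ and $g$, which are sets of size $q$ in the ring $\mathbb F_q\times\mathbb F_q$. It therefore sits exactly at the square-root barrier, and the usual bilinear estimate gives only the trivial bound $q^2$.

The error-free, unweighted case with $f=g$ and $\chi=\psi$ is classical. Carlitz [Car60] and McConnel [McC63] proved that $\chi(f(x)-f(y))=\chi(x-y)$ holds for all $x,y$ precisely when $f$ lies in
$$\Gamma_\chi=\{x\mapsto ax^{p^j}+b:\ \chi(a)=1,\ \chi^{p^j}=\chi\}.$$
For quadratic $\chi$ and $q\equiv1\pmod4$, this is the automorphism group of the Paley graph. We obtain a version of their theorem that tolerates errors.

**Theorem 1.4.** *For $f:\mathbb F_q\to\mathbb F_q$, let $\mathrm{err}(f)$ be the number of pairs $(x,y)$ with $\chi(f(x)-f(y))\ne\chi(x-y)$. Then $f$ differs from some element of $\Gamma_\chi$ at $O(\mathrm{err}(f)/q)$ points.*

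This is optimal up to the constant, because changing $t$ values of an element of $\Gamma_\chi$ creates at most $2tq$ errors.

Finally, over prime fields the success threshold for shift attacks can be made exponentially small in the output length $\log_2M$.

**Theorem 1.5.** *There is a constant $c>0$ such that the following holds when $q=p$ is a large prime. Let $f,g:\mathbb F_p\to\mathbb F_p$ and $u,v:\mathbb F_p\to\mathbb Z_M$, and suppose that*
$$\rho:=\Pr\big[\mathsf{CG}(f(X),g(Y))=\mathsf{CG}(X,Y)+u(X)+v(Y)\big]\ge M^{-c}.$$
*Then for some $\sigma\in\mathrm{PGL}_2(p)$, each of the equations $f(x)=\sigma(x)$ and $g(y)=-\sigma(-y)$ has at least $c\rho^2p$ solutions.*

Guessing succeeds with probability $1/M$, so the threshold is optimal up to the value of $c$. For bounded $M$ this theorem rests on Theorem 1.3. For large $M$ it is a short deduction from the recent incidence theorem of Lewko [Lew26].

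**Related work.** The Carlitz–McConnel theorem has been extended to maps that are not permutations [Csa24] and to more general sets of slopes [Yip24, XY26]. Aguglia, Csajbók, and Weiner [ACW22] allow $\sqrt q/2$ points of the domain to be missing. These results require the condition to hold on every pair in the domain. Wu and Zhu [WZ26, Proposition 15.15] convert errors on pairs into errors at points when a nearby automorphism is already known, and they note that finding this automorphism is a separate task. We know of no earlier result, even for prime fields, that finds it when a constant fraction of the pairs violate the quadratic character.

Cochrane [Coc26] recently passed the square-root barrier for subsets of $\mathbb F_p$, under the hypothesis that $\chi$ is exactly constant on the sumset. Our sums involve errors and arbitrary finite fields.

Two-sided tampering of extractors was introduced by Cheraghchi and Guruswami [ChG14]. Extractors designed to resist it are known [CGL16, Li26], and Goldreich and Wigderson [GW21] used such extractors to build robustly asymmetric graphs. We do not give a new construction of that kind. Our question is closer to that of Aggarwal, Dodis, and Lovett [ADL14], who described the effect of two-sided tampering on the inner product.

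**Organization.** Section 2 outlines the proof, and Section 3 collects preliminaries. Section 4 proves Theorem 1.3, using a character sum estimate established in Section 5. Section 6 derives Theorems 1.2 and 1.4, and Section 7 lists open questions. Theorem 1.5 is proved in Appendix A.

## 2 Overview of the Proof

The matrix $\chi(x-y)/\sqrt q$ extends to a unitary matrix $U$ indexed by the projective line. Up to phases, $U$ is preserved by $G=\mathrm{PSL}_2(q)$. A successful attack $(f,g)$ supplies a second group $G'=f^{-1}Gf$ that preserves $U$ approximately. We want to show that $G'$ is essentially $G$.

The first step uses the one-sided estimate of [DLWZ11]. It implies that two approximate symmetries are either very close or far apart. Approximate symmetries therefore fall into clusters, which can be multiplied a bounded number of times. Kun and Thom [KT19] use clusters of almost automorphisms in a similar way.

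The second step shows that there are only $q^{O(1)}$ clusters. We pin down the images of a constant number of rows and columns of $U$. A symmetry with these images nearly commutes with some explicit matrices built from $U$ and the pinned rows and columns. Our character sum estimate says that these matrices behave like free generators, for words of length up to a small multiple of $\log q$. This forces the symmetries to overlap. The iteration resembles the seeded graph matching of Ding and Li [DL23], and the sums are relatives of Kunisky's necklace sums [Kun23].

The third step is a growth argument. The number of clusters is polynomial in $q$, so products of elements of $G$ and $G'$ soon stop growing polynomially. The multiplicity argument of Sarnak and Xue [SX91] and Gowers [Gow08] then shows that they stop growing altogether. Hence $G$ and $G'$ generate a finite group of polynomial order. A theorem of Becker and Chapman turns it into a permutation group, which we identify using the classification of 2-transitive groups.

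## 3 Preliminaries

### 3.1 The projective line

Let $\mathbb P=\mathbb F_q\cup\{\infty\}$ and $n=q+1$. For finite $x,y$ put $[x,y]=x-y$ and $[\infty,y]=-[y,\infty]=1$, and put $[\infty,\infty]=0$. Define the $n\times n$ matrix
$$U_\chi(x,y)=q^{-1/2}\chi([x,y]).$$
For $x\ne x'$, the map $y\mapsto[x,y]/[x',y]$ is a bijection from $\mathbb P\setminus\{x,x'\}$ to $\mathbb F_q^\times$. Hence $U_\chi$ is unitary. Also $U_\chi^*=\chi(-1)U_{\overline\chi}$.

For $\sigma$ as in (2) we have
$$[\sigma x,\sigma y]=\frac{(ad-bc)\,[x,y]^{p^j}}{\lambda(x)\lambda(y)} \tag{3}$$
for some $\lambda:\mathbb P\to\mathbb F_q^\times$. Here $\lambda(x)=cx^{p^j}+d$ when $x$ and $\sigma x$ are finite.

We write $|v|$ for the Euclidean norm of a vector, and $\delta_x$ for a standard basis vector. For matrices we use $\langle A,B\rangle=\mathrm{tr}(B^*A)/n$ and the associated norm $\|A\|$, so unitary matrices have norm 1. The fraction of points at which two permutations of $\mathbb P$ differ is denoted by $\mathrm{dist}$. This metric is invariant under multiplication on either side.

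### 3.2 Results from group theory

Let $G=\mathrm{PSL}_2(q)$, with $q$ large. This group is simple and 2-transitive on $\mathbb P$, and its automorphisms are the conjugations by elements of $\mathrm{P\Gamma L}_2(q)$. By Dickson's list of subgroups [Hup67, II.8], its only nontrivial transitive action on fewer than $2n$ points is the action on $\mathbb P$. Its nontrivial representations in characteristic other than $p$ have dimension at least $(q-1)/2$ [LS74].

**Theorem 3.1** (see [DM96, §7.7]). *A 2-transitive group of large degree $N$ is one of the following.*

1. *A subgroup of $\mathrm{AGL}_d(\ell)$, where $\ell$ is prime and $N=\ell^d$.*
2. *$A_N$, $S_N$, or $\mathrm{Sp}_{2d}(2)$ with $N=2^{d-1}(2^d\pm1)$.*
3. *An almost simple group with socle $\mathrm{PSU}_3(u)$, $\mathrm{Sz}(u)$, or $\mathrm{Ree}(u)$. These have order $O(N^{8/3}\log N)$.*
4. *A group between $\mathrm{PSL}_d(u)$ and $\mathrm{P\Gamma L}_d(u)$, acting on the $N=(u^d-1)/(u-1)$ points of a projective space.*

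**Theorem 3.2** ([BC23, Theorem 1.2]). *Let $\Lambda$ be a finite group, and let $\pi:\Lambda\to\mathrm{Sym}(\mathbb P)$ satisfy $\mathrm{dist}(\pi(ab),\pi(a)\pi(b))\le\kappa$ for all $a,b$. Then $\Lambda$ acts on a set $\Omega\supseteq\mathbb P$ of size at most $(1+1218\kappa)n$, in such a way that each $a$ agrees with $\pi(a)$ at all but $2039\kappa|\Omega|$ points of $\mathbb P$.*

**Theorem 3.3** ([Kes59]). *The simple random walk on the free group of rank $L$ is at the identity after $2m$ steps with probability at most $((2L-1)/L^2)^m\le(2/L)^m$.*

### 3.3 One-sided tampering

We use Weil's bound in the following form [Sch76]. If $a_1,\dots,a_k\in\mathbb F_q$ are distinct and the characters $\chi_i$ are not all trivial, then the sum of $\prod_i\chi_i(x-a_i)$ over $x\notin\{a_1,\dots,a_k\}$ has absolute value at most $(k-1)\sqrt q$.

The next lemma is a weighted variant of the uniform-seed estimate of [DLWZ11].

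**Lemma 3.4.** *Let $Z,T\subseteq\mathbb P$, let $g:T\to\mathbb P$ have no fixed points, and let $\alpha,\beta$ be weights. Then*
$$\Big|\sum_{x\in Z,\,y\in T}\alpha(x)\beta(y)\chi([x,y])\overline\psi([x,g(y)])\Big|^2\le|Z||T|\,\big(2q+2\sqrt q\,|T|\big).$$

*Proof.* For $y\in T$, define $v_y\in\mathbb C^{\mathbb P}$ by $v_y(x)=\chi([x,y])\overline\psi([x,g(y)])$, so that $|v_y|^2\le q$. If $z\in T\setminus\{y,g(y)\}$, then $z$ differs from each of $y,g(y),g(z)$. In the sum $\sum_xv_y(x)\overline{v_z(x)}$, make a Möbius change of variable sending $y$ to $\infty$. The factors $\lambda(x)$ from (3) cancel, and Weil's bound shows that the sum is at most $2\sqrt q$ in absolute value.

The Gram matrix of the $v_y$ thus has absolute row sums at most $2q+2\sqrt q|T|$. This bounds its operator norm, and the lemma follows. ∎

For maps $f,g:\mathbb P\to\mathbb P$ and weights $\alpha,\beta$, write
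$$\theta(x,y)=\alpha(x)\beta(y)\chi([x,y])\overline\psi([f(x),g(y)]). \tag{4}$$

**Lemma 3.5.** *Let $q$ be large and $\varepsilon\le1/100$, and suppose that $\mathrm{Re}\sum_{x,y\in\mathbb P}\theta(x,y)\ge(1-\varepsilon)n^2$. If $f$ or $g$ has at least $n/3$ fixed points, then each moves at most $30\varepsilon n$ points, and $\chi=\psi$.*

*Proof.* The diagonal terms vanish, so $\varepsilon n\ge1$. Every term has real part at most 1, so for all $Z,T\subseteq\mathbb P$,
$$\mathrm{Re}\sum_{Z\times T}\theta\ \ge\ |Z||T|-\varepsilon n^2. \tag{5}$$

By symmetry, assume that the fixed set $Z$ of $f$ has size at least $n/3$. Let $T$ be the set of points moved by $g$. If $|T|\ge30$, then Lemma 3.4 bounds the left side of (5) by $(1/5+6/\sqrt q)^{1/2}|Z||T|\le|Z||T|/2$, so $|T|\le6\varepsilon n$. In either case $|T|\le30\varepsilon n$. Hence $g$ also has at least $n/3$ fixed points, and we may repeat the argument with $f$ and $g$ exchanged.

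Finally, apply (5) to the product of the two fixed sets. If $\chi\ne\psi$, the left side is at most $n\sqrt q$ because $U_{\chi\overline\psi}$ is unitary. This is a contradiction. ∎

We also need to know that a successful attack is nearly bijective.

**Lemma 3.6.** *Let $f,g:\mathbb F_q\to\mathbb F_q$, and let $\alpha,\beta,K$ be weights with*
$$\Big|\sum_{x,y\in\mathbb F_q}\alpha(x)\beta(y)\chi(x-y)K(f(x),g(y))\Big|\ge(1-\varepsilon)q^2 .$$
*Then each of $f,g$ differs from a permutation at no more than $4\varepsilon q$ points.*

*Proof.* Put $\rho_x=q^{-1}|\sum_y\beta(y)\chi(x-y)K(f(x),g(y))|$. These numbers are at most 1 and have mean at least $1-\varepsilon$, so all but $4\varepsilon q$ of them exceed $3/4$. Since $U_\chi$ is unitary, $\sum_{x:f(x)=u}\rho_x^2\le1$ for each $u$. Thus $f$ is injective on $\{x:\rho_x>3/4\}$. The argument for $g$ is the same. ∎

## 4 The Inverse Theorem

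In this section $q$ is large and $U=U_\chi$.

### 4.1 Approximate symmetries

A *monomial pair* is a pair $w=(R,S)$ of matrices of the form
$$R\delta_x=\alpha(x)\delta_{f(x)},\qquad S\delta_y=\overline{\beta(y)}\,\delta_{g(y)},$$
where $f=f_w$ and $g=g_w$ are permutations of $\mathbb P$ and $|\alpha|=|\beta|=1$. Monomial pairs form a group. The *defect* of $w$ is
$$\mathrm{def}(w)=\|RUS^*-U\|.$$
It is subadditive under products and is unchanged by inversion. The defect of a permutation $f$ is the least defect of a pair $w$ with $f_w=f$. By (3), the elements of $G$ have defect zero.

Let $e_w(x)$ be the Euclidean norm of row $f(x)$ of $RUS^*-U$, and let $e'_w(y)$ be the norm of column $g(y)$. Both have mean square $\mathrm{def}(w)^2$. With $\theta$ as in (4) and $\psi=\chi$, we have
$$e_w(x)^2=2-\frac2q\,\mathrm{Re}\sum_y\theta(x,y). \tag{6}$$
If $w_0=(R_0,S_0)$, then
$$R_0^*RUS^*S_0-U=R_0^*\big((RUS^*-U)-(R_0US_0^*-U)\big)S_0 .$$
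Therefore
$$e_{w_0^{-1}w}(x)\le e_w(x)+e_{w_0}(x)\qquad\text{whenever }f_w(x)=f_{w_0}(x), \tag{7}$$
and likewise for columns.

**Lemma 4.1.** *Let $\mathrm{def}(w)\le\eta\le1/10$. Suppose that $f_w$ has at least $n/3$ fixed points, or at least $q^{3/5}$ fixed points $x$ with $e_w(x)\le1$. Then $\mathrm{dist}(f_w,\mathrm{id})\le30(\eta^2+1/n)$.*

*Proof.* By (6), Lemma 3.5 applies with $\varepsilon=\eta^2/2+1/n$. This settles the first case.

In the second case, let $Z$ be the given set of fixed points. By (6), $\mathrm{Re}\sum_{Z\times\mathbb P}\theta\ge q|Z|/2$. By Lemma 3.4, the points $y$ moved by $g_w$ contribute $O(q^{5/4}|Z|^{1/2})$, which is $O(q^{-1/20})\,q|Z|$. Hence $g_w$ has at least $n/3$ fixed points, and Lemma 3.5 applies again. ∎

### 4.2 Counting approximate symmetries

Fix the constants
$$h=2000,\qquad \eta_0=\frac1{800h},\qquad C_0=40h.$$

**Proposition 4.2.** *A set of permutations of defect at most $\eta_0$, with pairwise distances greater than $1/2$, has at most $q^{C_0}$ elements.*

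*Proof.* Represent each permutation by a monomial pair $w$ of defect at most $\eta_0$.

**Step 1: fixing anchors.** At least three quarters of the points $x$ have $e_w(x)\le2\eta_0$, and the same is true of $e'_w$. For each $w$, choose an ordered list of $12h$ distinct elements of $\mathbb F_q$. The first $6h$ are *row anchors*, with $e_w(x)\le2\eta_0$. The others are *column anchors*, with $e'_w(y)\le2\eta_0$.

Record the anchors and their images, under $f_w$ for rows and $g_w$ for columns. For each anchor, also record which of $q$ equal arcs of the unit circle contains its phase $\alpha(x)$ or $\beta(y)$. There are at most $n^{36h}$ records. Keep only the pairs with the most common record, fix one such pair $w_0$, and replace each $w$ by $w_0^{-1}w$.

Distances are unchanged. Each $w$ now has defect at most $2\eta_0$ and fixes the anchors, with phases within $\eta_0$ of 1. By (7), $e_w\le4\eta_0$ at row anchors and $e'_w\le4\eta_0$ at column anchors.

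**Step 2: matrices that nearly commute with $R$.** For $a\in\mathbb F_q$, let $\Delta_a$ be the diagonal unitary matrix with entries $\Delta_a(t)=\chi([t,a])$ for $t\neq a$ and $\Delta_a(a)=1$. Split the column anchors into $h$ blocks of six. To a block $(a_1,\dots,a_6)$ attach the matrix
$$\Delta_{a_1}\Delta_{a_2}\Delta_{a_3}\Delta_{a_4}^{-1}\Delta_{a_5}^{-1}\Delta_{a_6}^{-1}.$$
For nonempty $J\subseteq\{1,\dots,h\}$, let $D_J$ be the product of these matrices over the blocks in $J$. Define $E_J$ in the same way from the row anchors, and put
$$W_J=D_J\,U E_J\,U^*.$$
This gives $L=2^h-1$ unitary matrices, which do not depend on $w$.

Let $w=(R,S)$ be one of our pairs, and let $a$ be a column anchor. By Step 1, the function $t\mapsto\alpha(t)\chi([t,a])-\chi([f(t),a])$ has root mean square at most $5\eta_0$. Hence $\alpha(t)\Delta_a(t)-\Delta_a(f(t))$ has root mean square at most $6\eta_0$. The factors $\alpha(t)$ cancel within each block, so $\|RD_JR^*-D_J\|\le36h\eta_0$. Similarly, $\|SE_JS^*-E_J\|\le36h\eta_0$. Since
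$$RW_JR^*=(RD_JR^*)(RUS^*)(SE_JS^*)(RUS^*)^*,$$
we obtain
$$\|RW_J-W_JR\|\le(72h+4)\eta_0\le1/10. \tag{8}$$

**Step 3: correlation with one matrix.** Define an operator on matrices by
$$\Phi(A)=\frac1{2L}\sum_J\big(W_JAW_J^*+W_J^*AW_J\big).$$
It is a self-adjoint contraction, and $\|\Phi R-R\|\le1/10$ by (8).

Call $x$ *good* for $w$ if $e_w(x)\le1/2$ and neither $x$ nor $f_w(x)$ is an anchor or $\infty$. At most a $1/100$ fraction of the points are not good. Let $R^\circ$ be $R$ with the columns at these points set to zero. Then $\|R-R^\circ\|\le1/10$, so $\|\Phi R^\circ-R^\circ\|\le3/10$ and $\langle\Phi R^\circ,R^\circ\rangle\ge1/2$.

Let $m$ be the least even integer with $(L/2)^m\ge q$. The spectral measure of $\Phi$ at $R^\circ$ has mass at most 1, so Hölder's inequality gives
$$\langle\Phi^mR^\circ,R^\circ\rangle\ge2^{-m}.$$
Hence there is a good point $z$, with image $z'=f_w(z)$, such that $|(\Phi^mR^\circ)(z',z)|\ge2^{-m}$. At the cost of another factor $n^2$, keep only pairs $w$ that share the same $(z,z')$. Let $N$ be their number, and put
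$$F=\Phi^m(\delta_{z'}\delta_z^*).$$
Since $\Phi$ is self-adjoint, each remaining $w$ satisfies
$$\sum_{x\text{ good for }w}|F(f_w(x),x)|\ge2^{-m}. \tag{9}$$

**Step 4: this matrix is small.** Let $W$ be the product of a uniformly random word of length $2m$ in the letters $W_J^{\pm1}$. Then
$$\sum_{x',x}|F(x',x)|^2=\big(\Phi^{2m}(\delta_{z'}\delta_z^*)\big)(z',z)=\mathbb E\big[W(z',z')\overline{W(z,z)}\big].$$
By Theorem 3.3, the word reduces to the empty word with probability at most $1/q$.

Otherwise, expand the reduced word into factors of the two kinds $D_J^{\pm1}$ and $UE_J^{\pm1}U^*$. Two factors of the same kind are adjacent only inside $W_J^{-1}W_{J'}$ or $W_JW_{J'}^{-1}$, where $J\ne J'$. There they merge into $D_J^{-1}D_{J'}$ or $UE_JE_{J'}^{-1}U^*$. Each resulting diagonal matrix contains all six anchors of some block, with exponents $\pm1$.

Thus, apart from diagonal unitary matrices at its two ends, $W$ has the form treated in Theorem 5.1 below, with $k\le4m$. Apply that theorem with $\Sigma$ consisting of the anchors and $z$, and again with $z'$ in place of $z$. Writing $s=12h+2$, we find that $|W(z,z)|$ and $|W(z',z')|$ are at most $s^{4m+2}/\sqrt q$. Therefore
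$$\sum_{x',x}|F(x',x)|^2\le2s^{8m+4}/q. \tag{10}$$

**Step 5: overlaps.** Let $\nu(x',x)$ be the fraction of the $N$ pairs $w$ for which $x$ is good and $f_w(x)=x'$. Average (9) over $w$, and apply the Cauchy–Schwarz inequality and (10). This gives
$$\sum_{x',x}\nu(x',x)^2\ \ge\ \frac{q}{2s^4(4s^8)^m}\ \ge\ q^{4/5}.$$
For the last inequality, note that $(4s^8)^{10}<2^{1220}<L/2$, so $(4s^8)^{m-2}\le q^{1/10}$.

The left side is the expected number of points $x$ that are good for two independent random pairs $w,w'$ and satisfy $f_w(x)=f_{w'}(x)$. If $w\ne w'$, there are fewer than $q^{3/5}$ such points. Indeed, otherwise (7) and Lemma 4.1, applied to $w'^{-1}w$, would give $\mathrm{dist}(f_w,f_{w'})<1/2$.

Hence $q^{4/5}\le n/N+q^{3/5}$, and so $N\le2q^{1/5}$. The original set had at most $n^{36h+2}N\le q^{C_0}$ elements. ∎

### 4.3 The group generated by two copies of $\mathrm{PSL}_2(q)$

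Put $r_0=2^{3C_0}$, $\eta_1=\eta_0/(20r_0)$, and $\kappa=10^{-7}$.

**Proposition 4.3.** *Let $f$ be a permutation of $\mathbb P$ such that every element of $G'=f^{-1}Gf$ has defect at most $\eta_1$. Then $\mathrm{dist}(f,\sigma)\le2\kappa$ for some $\sigma\in\mathrm{P\Gamma L}_2(q)$.*

*Proof.* Let $B_r$ be the set of products of at most $r$ elements of $G\cup G'$. Elements of $B_{20r_0}$ have defect at most $\eta_0$. By Lemma 4.1, the distance between two elements of $B_{10r_0}$ is either at most $\kappa$ or greater than $2/3$. Being within distance $\kappa$ is therefore an equivalence relation on $B_{10r_0}$.

Let $A_r$ be the set of classes that meet $B_r$. Since the metric is invariant, classes can be multiplied and inverted through their representatives. The group laws hold as long as the total length is at most $10r_0$. All products below respect this limit.

**Step 1: the classes form a finite group.** By Proposition 4.2, $|A_{r_0}|\le q^{C_0}$. Hence some power of two $r<r_0$ satisfies $|A_{2r}|\le q^{1/3}|A_r|$. Put $A=A_r$ and $\mu=1_A*1_A$. The function $\mu$ is nonnegative, is supported on $A_{2r}$, and has sum $|A|^2$. Thus
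$$|\mu|^2\ge q^{-1/3}|A|^3.$$

Let $H$ be $G$ or $G'$. It acts by left multiplication on the sets $HA$ and $HA_{2r}$. The operator
$$T:\mathbb C^{HA}\to\mathbb C^{HA_{2r}},\qquad T\varphi=\varphi*1_A,$$
commutes with these actions, and $\mathrm{tr}\,T^*T=|HA||A|\le q^{1/3}|A|^2$. On the orthogonal complement of the $H$-invariant vectors, each eigenvalue of $T^*T$ has multiplicity at least $(q-1)/2$. For $\gamma\in H$, the vector $1_{\gamma A}-1_A$ lies in this complement. Writing $\gamma\mu$ for the left translate of $\mu$, we get
$$|\gamma\mu-\mu|^2\le\frac{2q^{1/3}|A|^2}{q-1}\cdot2|A|=O(q^{-1/3})\,|\mu|^2.$$

By the triangle inequality, $|a\mu-\mu|<|\mu|$ for every $a\in A_{4r+1}$. So the supports of $a\mu$ and $\mu$ meet, which gives $a\in A_{2r}A_{2r}^{-1}=A_{4r}$. Hence $A_{4r+1}=A_{4r}$, and by induction $A_{8r}=A_{4r}$. It follows that $\Lambda=A_{4r}$ is a group. Its order is at most $q^{C_0}$ by Proposition 4.2. Both $G$ and $G'$ embed in $\Lambda$, and together they generate it.

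**Step 2: a 2-transitive action.** Apply Theorem 3.2 to a choice of representatives in $B_{4r}$. We obtain an action of $\Lambda$ on a set $\Omega\supseteq\mathbb P$ with $|\Omega|\le1.001n$. In this action, each class agrees with each of its members at all but $n/1000$ points of $\mathbb P$. In particular, the action is faithful.

By Section 3.2, $G$ has a single nontrivial orbit $O$ in $\Omega$. This orbit has size $n$, and $G$ is 2-transitive on it. Similarly, $G'$ has a single nontrivial orbit $O'$. Thus $\Lambda$ acts faithfully on $O\cup O'$, a set of size $N$ with $n\le N\le1.001n$.

We use the following observation. Suppose that the domain of a permutation group is covered by sets $O_i$, any two of which share at least two points. Suppose also that for each $i$, some subgroup is 2-transitive on $O_i$ and fixes all other points. Then the group is 2-transitive. Indeed, the ordered pairs that lie inside some $O_i$ all belong to one orbit, and a pair with one point in $O_i$ and the other in $O_j\setminus O_i$ can be moved into $O_j$.

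Applied to $O$ and $O'$, the observation shows that $\Lambda$ is 2-transitive. If there is a point $b\in O'\setminus O$, then its stabilizer $\Lambda_b$ contains $G$. The observation then applies to the $\Lambda_b$-translates of $O$, so in this case $\Lambda$ is 3-transitive.

**Step 3: identifying the group.** We go through Theorem 3.1. In case 1, $G$ embeds in $\mathrm{GL}_d(\ell)$ with $d\le\log_2N$. Since $q<N<2q$, we have $\ell\ne p$, which contradicts the dimension bound $(q-1)/2$. The groups in case 2 have order greater than $q^{C_0}$. Those in case 3 have order less than $|G|$. So we are in case 4.

If $O\ne O'$, then 3-transitivity forces $d=2$. The point stabilizers are then solvable, although one of them contains $G$. Hence $O=O'$ and
$$q=N-1=u(1+u+\dots+u^{d-2}).$$
The two factors are coprime, so $d=2$ and $u=q$. The perfect groups $G$ and $G'$ lie in the socle of $\Lambda$, and they have the same order as the socle. They therefore coincide in $\Lambda$.

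Consequently, $\gamma\mapsto f^{-1}\gamma f$ induces an automorphism of $G$. So there is $\sigma\in\mathrm{P\Gamma L}_2(q)$ with $\mathrm{dist}(f^{-1}\gamma f,\sigma^{-1}\gamma\sigma)\le\kappa$ for all $\gamma\in G$. Put $\tau=f\sigma^{-1}$, so that $\mathrm{dist}(\gamma\tau,\tau\gamma)\le\kappa$.

If $\tau x\ne x$ and $\gamma$ is uniform in $G$, then $(\gamma x,\gamma\tau x)$ is a uniform pair of distinct points. Thus $\gamma\tau x=\tau\gamma x$ with probability at most $1/q$. Averaging over $x$ gives $(1-1/q)\,\mathrm{dist}(\tau,\mathrm{id})\le\kappa$, as required. ∎

### 4.4 Proof of Theorem 1.3

The terms with $x=y$ vanish, so $\varepsilon\ge1/q$. Taking $\varepsilon_0$ small therefore makes $q$ large. After rotating $\alpha$, we may assume that the sum is real and positive.

By Lemma 3.6, changing at most $4\varepsilon q$ values of each of $f,g$ produces permutations $\tilde f,\tilde g$. This changes the sum by $O(\varepsilon q^2)$. The sum is linear in each weight, so we can choose weights of absolute value 1 without decreasing its real part. Let $\tilde f$ and $\tilde g$ fix $\infty$, with weight 1 there. The corresponding monomial pair $(R,S)$ satisfies
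$$\|RU_\chi S^*-U_\psi\|=O(\sqrt\varepsilon).$$

By (3), each $\gamma\in G$ comes from a monomial pair that preserves $U_\psi$ exactly. Conjugating this pair by $(R,S)$ shows that $\tilde f^{-1}\gamma\tilde f$ has defect $O(\sqrt\varepsilon)\le\eta_1$. By Proposition 4.3, there is $\sigma\in\mathrm{P\Gamma L}_2(q)$ that agrees with the original $f$ on at least $n/3$ points.

Now return to the original $f,g,\alpha,\beta$. Extend $f$ and $g$ by fixing $\infty$, and give $\infty$ weight zero. By (3), the original sum is a sum of terms (4) for the maps $\sigma^{-1}f,\sigma^{-1}g$ and the characters $\chi,\psi^{p^j}$, with new weights. Its value is at least $(1-\varepsilon)q^2\ge(1-3\varepsilon)n^2$. Lemma 3.5 shows that $\chi=\psi^{p^j}$, and that each of the two maps moves at most $90\varepsilon n\le100\varepsilon q$ points. ∎

## 5 A Character Sum Estimate

This section proves the estimate used in Step 4 of Proposition 4.2. Fix a set $\Sigma\subset\mathbb F_q$ and a point $z\in\Sigma$, and put $s=|\Sigma|+1$. A *twist* is a diagonal unitary matrix whose entry at each $t\in\mathbb F_q\setminus\Sigma$ is
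$$\prod_{a\in\Sigma\setminus\{z\}}\chi_a(t-a),$$
where the $\chi_a$ are multiplicative characters and at least six of them are nontrivial.

**Theorem 5.1.** *Let $D_1,\dots,D_k$ be twists, and let each of $U_0,\dots,U_k$ be $U_\chi$ or $U_\chi^*$. Then*
$$\big|(U_kD_kU_{k-1}\cdots U_1D_1U_0)(z,z)\big|\le s^{k+2}q^{-1/2}.$$

The left side is $q^{-(k+1)/2}$ times a sum in $k$ variables, so the theorem gives square-root cancellation in every variable. The explicit dependence on $k$ matters, since we apply it with $k$ of order $\log q$.

### 5.1 Prerequisites on middle convolution

Let $V=\mathbb A^1\setminus\Sigma$. Fix a prime $\ell\neq p$, and identify $\overline{\mathbb Q}_\ell$ with $\mathbb C$. Call a lisse $\overline{\mathbb Q}_\ell$-sheaf $\mathcal F$ on $V$ *admissible* if it is geometrically irreducible, tame, and pure of weight 0. Let $t_{\mathcal F}\in\mathbb C^{\mathbb P}$ be its trace function, extended by zero outside $V(\mathbb F_q)$. For $a\in\Sigma$, let $\mathrm{drop}_a\mathcal F$ be the codimension of the inertia invariants at $a$.

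**Theorem 5.2** (Katz [Kat96, §§2.8, 2.9, 3.3, 5.1]; purity by Deligne [Del80]). *Let $\mathcal G$ be admissible of rank $r$, and ramified at two or more points of $\Sigma$. Let $\psi$ be a nontrivial multiplicative character. Then there is an admissible sheaf $\mathcal G^\psi$ whose stalk at $x\in V$ is*
$$H^1\big(\mathbb P^1_{\overline{\mathbb F}_q},\,j_*(\mathcal G\otimes\mathcal L_{\psi(x-t)})\big),$$
*with Frobenius scaled by $q^{-1/2}$. Here $j$ is the inclusion of $V\setminus\{x\}$, and $\mathcal L$ denotes a Kummer sheaf. Moreover,*
$$\mathrm{drop}_a\mathcal G^\psi=\mathrm{drop}_a\mathcal G\ \ (a\in\Sigma),\qquad \sum_{a\in\Sigma}\mathrm{drop}_a\mathcal G-r\ \le\ \mathrm{rank}\,\mathcal G^\psi\ \le\ \sum_{a\in\Sigma}\mathrm{drop}_a\mathcal G .$$

The sheaf $\mathcal G^\psi$ is the middle convolution of $\mathcal G$. Up to sign and a small error, it describes the action of $U_\psi$ on $t_{\mathcal G}$.

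**Lemma 5.3.** *In the setting of Theorem 5.2, $|U_\psi t_{\mathcal G}+t_{\mathcal G^\psi}|\le s^2r$.*

*Proof.* Let $x\in V(\mathbb F_q)$, and apply the Grothendieck trace formula to $j_*(\mathcal G\otimes\mathcal L_{\psi(x-t)})$. Inertia at $x$ acts by a nontrivial scalar character, so $H^0$, $H^2$, and the stalk at $x$ all vanish. The stalks at the $s$ points of $\Sigma\cup\{\infty\}$ have dimension at most $r$ and weights at most 0. Hence the $x$-coordinate of our vector is at most $sr/\sqrt q$ in absolute value.

Now let $x\in\Sigma\cup\{\infty\}$. The $x$-coordinate is $q^{-1/2}\sum_{t\in V(\mathbb F_q)}t_{\mathcal G}(t)\psi([x,t])$. The summand is the trace function of an admissible sheaf that is ramified at some point of $\Sigma\setminus\{x\}$. Its only nonzero compactly supported cohomology group is therefore $H^1_c$, of dimension $(s-2)r$. By Deligne's theorem, the coordinate is at most $sr$ in absolute value.

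The squared norm is thus at most $(1+s)(sr)^2\le(s^2r)^2$. ∎

### 5.2 Proof of Theorem 5.1

Put $v_i=\sqrt q\,U_iD_i\cdots D_1U_0\,\delta_z$. We construct admissible sheaves $\mathcal F_i$, of rank $r_i\le s^i$, with two properties:

1. $\mathrm{drop}_a\mathcal F_i\le r_i/2$ for all $a\in\Sigma\setminus\{z\}$.
2. $|v_i\pm t_{\mathcal F_i}|\le s^{i+2}$ for some choice of sign.

Since $t_{\mathcal F_k}(z)=0$, the second property for $i=k$ gives $|v_k(z)|\le s^{k+2}$, which is the theorem.

Each $U_i$ equals $\pm U_{\psi_i}$ for some $\psi_i\in\{\chi,\overline\chi\}$. Take $\mathcal F_0=\mathcal L_{\psi_0(t-z)}$. It is unramified on $\Sigma\setminus\{z\}$, and the second property holds with error at most $\sqrt s$.

Given $\mathcal F_{i-1}$, of rank $r=r_{i-1}$, let $\chi_a$ be the characters of the twist $D_i$, and put
$$\mathcal G=\mathcal F_{i-1}\otimes\bigotimes_a\mathcal L_{\chi_a(t-a)}.$$
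Then $\mathcal G$ is admissible, and $t_{\mathcal G}=D_it_{\mathcal F_{i-1}}$.

Suppose that $\chi_a$ is nontrivial. The inertia invariants of $\mathcal G$ at $a$ correspond to a subspace of $\mathcal F_{i-1}$ on which inertia acts by a nontrivial character. This subspace meets the invariants of $\mathcal F_{i-1}$ only in zero, so by the first property its dimension is at most $r/2$. Hence $\mathrm{drop}_a\mathcal G\ge r/2$ at six or more points.

We may therefore take $\mathcal F_i=\mathcal G^{\psi_i}$. By Theorem 5.2,
$$2r=6\cdot\tfrac r2-r\ \le\ r_i\ \le\ sr,\qquad \mathrm{drop}_a\mathcal F_i=\mathrm{drop}_a\mathcal G\le r\le r_i/2 .$$
Finally, $U_iD_i$ is unitary, so Lemma 5.3 gives $|v_i\pm t_{\mathcal F_i}|\le s^{i+1}+s^2r\le s^{i+2}$. This completes the induction. ∎

## 6 Application to Paley Graphs and Tampering

Both applications use the following unweighted form of Theorem 1.3.

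**Lemma 6.1.** *There is a constant $\varepsilon_1\in(0,1/3000]$ such that the following holds for $1/q\le\varepsilon\le\varepsilon_1$. If $\chi(f(x)-g(y))=\chi(x-y)$ for all but $\varepsilon q^2$ pairs, then some $\sigma\in\Gamma_\chi$ differs from each of $f,g$ at no more than $300\varepsilon q$ points.*

*Proof.* Apply Theorem 1.3 with $\psi=\chi$, constant weights, and $3\varepsilon$ in place of $\varepsilon$. We obtain $\sigma$ as in (2), with $\chi^{p^j}=\chi$. By (3), a $1-O(\varepsilon)$ fraction of the pairs satisfy
$$\chi(cx^{p^j}+d)\,\chi(cy^{p^j}+d)=\chi(ad-bc).$$
If $c\ne0$, this holds for at most half of the $y$, for each $x$. So $c=0$. Normalizing $d=1$ gives $\chi(a)=1$. ∎

### 6.1 Proof of Theorem 1.4

The case $\mathrm{err}(f)=0$ is the Carlitz–McConnel theorem. If $\mathrm{err}(f)\ge1$, the claim is trivial when $q\le1/\varepsilon_1$ or $\mathrm{err}(f)\ge\varepsilon_1q^2$.

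In the remaining case, Lemma 6.1 with $\varepsilon=\varepsilon_1$ gives $\sigma\in\Gamma_\chi$ that differs from $f$ at no more than $q/10$ points. We finish with a local argument, as in [WZ26]. Replace $f$ by $\sigma^{-1}f$, which does not change $\mathrm{err}(f)$. If $f(x)\ne x$, then $\chi(f(x)-y)=\chi(x-y)$ for at most $q/2$ values of $y$. So $x$ forms an erroneous pair with at least $q/2-q/10>q/3$ fixed points $y$. Hence $f$ moves at most $3\,\mathrm{err}(f)/q$ points. ∎

### 6.2 Proof of Theorem 1.2

We may assume that $\varepsilon$ is small, and hence that $q$ is large. Write $f_1\approx f_2$ if two maps differ at $O(\varepsilon q)$ points.

Let $\chi(t)=e^{2\pi i\log(t)/M}$ for $t\neq0$, and let $H=\ker\chi$. Put $K(t)=e^{2\pi i\phi(\log t)/M}$, which is invariant under multiplication by $H$. After replacing $g(y)$ by $-g(-y)$, the hypothesis says that
$$\chi(x-y)=K(f(x)-g(y))$$
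for all but $O(\varepsilon q^2)$ pairs. By Lemma 3.6, we may assume that $f$ and $g$ are permutations.

Let $\mathcal H$ be the group of maps $x\mapsto cx+t$ with $c\in H$ and $t\in\mathbb F_q$. Each $\tau\in\mathcal H$ preserves $K(x-y)$. So the pair $(f^{-1}\tau f,\,g^{-1}\tau g)$ satisfies the hypothesis of Lemma 6.1, with $O(\varepsilon)$ in place of $\varepsilon$. We obtain $\sigma_\tau\in\Gamma_\chi$ with
$$f^{-1}\tau f\approx\sigma_\tau\approx g^{-1}\tau g. \tag{11}$$
Distinct $\mathbb F_p$-affine maps agree on at most $q/2$ points. Hence $\tau\mapsto\sigma_\tau$ is an injective homomorphism.

Since $H\ne\{1\}$, the translations form the commutator subgroup of $\mathcal H$. Their images therefore involve no field automorphism. These images have order dividing $p$, so they are translations. Thus there is an additive bijection $L$ of $\mathbb F_q$ such that translation by $L(t)$ is sent to translation by $t$.

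By (11), $f(x+t)=f(x)+L(t)$ for all but $O(\varepsilon q^2)$ pairs $(x,t)$. Fixing a suitable $x$ gives $f\approx L+b$ for some $b$. In the same way, $g\approx L+b'$.

Now apply (11) to $\tau(x)=cx$, where $c\in H\setminus\{1\}$. All the maps involved are now $\mathbb F_p$-affine, so we get the exact identities
$$\sigma_\tau(x)=L^{-1}\big(cL(x)+(c-1)b\big)=L^{-1}\big(cL(x)+(c-1)b'\big).$$
Thus $b=b'$, and $L^{-1}cL$ has the form $x\mapsto ax^{p^j}$.

The elements $c\in H$ for which $L^{-1}cL$ is a scalar multiplication form a subgroup of index at most $\log_2q$. Since $M\le q^{1/3}$, there are more than $\sqrt q$ of them. The set of all $c\in\mathbb F_q$ with this property is a subfield, so it is the whole field. Hence $c\mapsto L^{-1}cL$ is a field automorphism, and $L(x)=ax^{p^j}$ for some $a\neq0$ and $j$. Undoing the substitution in $g$ gives (1). ∎

## 7 Future Directions

Theorem 1.3 requires correlation close to 1, and our constant $\varepsilon_0$ is extremely small. Does correlation $\rho$, for any fixed $\rho>0$, force $f$ and $g$ to agree with a common element of $\mathrm{P\Gamma L}_2(q)$ on a fraction of points depending only on $\rho$? We have not proved this. Our argument composes many attacks, and the correlation decays with each composition.

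It would also be interesting to allow weak sources in Theorem 1.2, to extend Theorem 1.5 to all finite fields, and to avoid the classification of finite simple groups, on which Theorem 3.1 depends.

## Appendix A. Long Outputs over Prime Fields

We prove Theorem 1.5 using the following result of Lewko. Miao and Xie [MX26] independently obtained a similar bound.

**Theorem A.1** ([Lew26, Theorem 1]). *Any $N$ points and $N'$ lines in $\mathbb F_p^2$ determine at most $3(NN')^{2/3}+N+N'+NN'/p$ incidences.*

In particular, for a set of at most $2p$ points and $k\ge6$, the number of lines containing at least $k$ of the points is $O(p^2/k^3+p/k)$.

*Proof of Theorem 1.5.* Replace $g(y)$ by $-g(-y)$, and let $\chi$ be as in Section 6.2. Let $\tilde\chi$ agree with $\chi$ except that $\tilde\chi(0)=1$. For suitable $\alpha,\beta$ taking values in the $M$-th roots of unity, a $\rho$ fraction of the pairs satisfy
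$$\tilde\chi(f(x)-g(y))=\alpha(x)\beta(y)\tilde\chi(x-y). \tag{12}$$
Let $M_0$ be a large constant, and take $c\le1/48$.

**Case 1: $M\ge M_0$.** Here $\rho\ge M^{-1/8}$. The pairs that satisfy (12) with $x\ne y$ and $f(x)=g(y)$ have $\alpha(x)\beta(y)\chi(x-y)=1$. Expanding this condition in powers of $\chi$ and using unitarity shows that there are at most $p^2/M+p^{3/2}$ of them. So at least $\rho p^2/2$ pairs satisfy (12) with $x\ne y$ and $f(x)\ne g(y)$. Call these pairs *successful*.

By the Cauchy–Schwarz inequality, there is $y_0$ such that for at least $\rho^2p^2/4$ pairs $(x,y)$, both $(x,y)$ and $(x,y_0)$ are successful. If $y\neq y_0$ and $g(y)=g(y_0)$, then $y$ determines $\chi((x-y)/(x-y_0))$, which leaves at most $p/M$ choices of $x$. After discarding all pairs with $g(y)=g(y_0)$, at least $\rho^2p^2/8$ pairs remain.

To each remaining pair attach the points
$$P_x=\Big(\frac1{x-y_0},\frac1{f(x)-g(y_0)}\Big),\qquad Q_y=\Big(\frac1{y-y_0},\frac1{g(y)-g(y_0)}\Big).$$
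There are at most $2p$ points in all. The line through $P_x$ and $Q_y$ has the finite, nonzero slope
$$\frac{f(x)-g(y)}{x-y}\cdot\frac{x-y_0}{f(x)-g(y_0)}\cdot\frac{y-y_0}{g(y)-g(y_0)}.$$
By (12), the value of $\chi$ on this slope depends only on $y$. So at most $p/M$ lines occur for each $y$.

Lines with fewer than $\sqrt M$ of our points therefore account for at most $p^2/\sqrt M$ pairs. By Theorem A.1 and a dyadic decomposition, lines with between $\sqrt M$ and $4\sqrt p$ points account for $O(p^2/\sqrt M)$ pairs. Hence lines with more than $4\sqrt p$ points account for at least $\rho^2p^2/16$ pairs.

Two lines share at most one point, so there are fewer than $\sqrt p$ lines of this last kind, and they have at most $3p$ incidences in total. One of them, of finite nonzero slope, must therefore contain at least $\rho^2p/48$ of the points $P_x$ and at least $\rho^2p/48$ of the points $Q_y$. In the original coordinates, this line is the graph of an element of $\mathrm{PGL}_2(p)$.

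**Case 2: $M<M_0$.** Here $\rho\ge M_0^{-c}$. By taking $c$ small and $p$ large, we can make $\varepsilon=1-\rho+1/p$ as small as we like. By (12) and Lemma 3.6, $f$ and $g$ differ from permutations at $O(\varepsilon p)$ points, so only $O(\varepsilon p^2)$ pairs have $f(x)=g(y)$. Thus (12) holds with $\chi$ in place of $\tilde\chi$ for a $1-O(\varepsilon)$ fraction of the pairs. Theorem 1.3 now gives $\sigma\in\mathrm{PGL}_2(p)$ that agrees with each of $f$ and $g$ on at least $p/2$ points.

In both cases, undoing the substitution in $g$ completes the proof. ∎
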